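# Random Convolutional Networks with $N$ Channels Follow Their Limit Image up to Depth $N^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2017) found that an untrained convolutional-deconvolutional network returns a recognizable copy of its input, and that width matters much more than depth. We determine the tradeoff between the two. For a Gaussian ReLU or leaky ReLU network with $L$ convolutional layers and $N$ channels, the worst-case mean squared angle between the channel-averaged output and its infinite-channel limit has exact order $\min\{1,L^{1/3}/N\}$. The constants do not depend on the image size. The limit image is therefore accurate if and only if $L=o(N^3)$, although the norm of the output stops concentrating at $L\asymp N$. When the last layer is also random, the exact order is $\min\{1,L^{-2/3}+L^{1/3}/N\}$. The upper bounds extend to networks with pooling and upsampling.

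## 1. Introduction

An image that passes through a convolutional network (CNN) and then a deconvolutional network (DCN), both with random weights, comes out blurred but recognizable. He et al. (2017) explained this for a variant whose last layer averages the channels. As the number $N$ of channels grows, each output pixel converges to a weighted norm of its receptive field. Their error bound for $L$ layers assumes at most one route between an input pixel and an output pixel, and it is small only if $N\gg L^3$. Their experiments suggest a much milder dependence on depth. Two questions remain: how deep can a network of given width be before it loses its limit image, and why does the network with a random last layer also work? Two lines of research bear on them, *wide convolutional limits* and *joint depth-width limits*.

Wide random CNNs of fixed depth converge to Gaussian processes (Novak et al., 2019; Garriga-Alonso et al., 2019; Bassetti and De Palma, 2026). Xiao et al. (2018) study the limiting covariance at large depth, and Luo et al. (2016) describe the diffusive spread of the receptive field. Nachum et al. (2022) give concentration bounds for one convolutional layer of finite width.

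When depth and width grow together, the usual parameter is $L/N$. In a fully connected ReLU network the logarithm of the output norm has variance of order $L/N$ (Hanin and Nica, 2020). The angle between two inputs decays like $1/L$ at infinite width (Hayou et al., 2019) and becomes random at $L\asymp N$ (Jakub and Nica, 2024; Li and Nica, 2024). Matveev et al. (2026) find the same parameter numerically for convolutional tangent kernels. Matzberger and Prochno (2026), working with fully connected networks at $L=o(N)$, exploit the fact that the length fluctuations of two nearly parallel inputs almost cancel. We use this cancellation too, for the pixels of one image.

This paper makes two contributions.

First, we show that the parameter governing the output image is $L/N^3$. The upper bound holds for all inputs and allows overlapping filters. Up to depth $cN^3$ it is attained by every image with contrast at the blurring scale. At all greater depths the worst-case error is bounded away from zero.

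Second, we treat the network without the averaging layer and find its exact error order. We also show that a random CNN-DCN with deep blocks and max pooling is close to a deterministic network with one channel.

## 2. Preliminaries

### 2.1 Network architecture

An *image* is a finitely supported map $X:\mathbb Z^d\to\mathbb R^n$, where the number $n$ of channels is arbitrary. We write $|X|$ for the scalar image $t\mapsto|X(t)|$, and $\|X\|^2=\sum_t|X(t)|^2$. The filter window is $A=\{-r,\dots,r\}^d$ with $r\ge1$. The patch image and the local average are
$$\hat X(t)=|A|^{-1/2}\big(X(t-a)\big)_{a\in A},\qquad Pf(t)=|A|^{-1}\sum_{a\in A}f(t-a).$$
Thus $|\hat X|^2=P|X|^2$. Convolutions have stride one, and feature maps are not cropped.

The activation is $\varphi(x)=\kappa\max(x,\alpha x)$, with $0\le\alpha<1$ and $\kappa^2=2/(1+\alpha^2)$. It is applied entrywise, and $\alpha=0$ gives the ReLU.

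### 2.2 Random weights and outputs

**Definition 2.1 (Random CNN).** Let $W_1,W_2,\dots$ have $N$ rows, let $W_{\rm out}$ have three rows, and let all entries be independent standard Gaussians. For a nonzero input $X^0=X$ put
$$X^l(t)=N^{-1/2}\varphi\big(W_l\hat X^{l-1}(t)\big).$$
The three outputs at depth $L$ are
$$f^{\rm mean}=\frac1N\sum_{j=1}^N X^L_j,\qquad f^{\rm norm}=|X^L|,\qquad f^{\rm rand}=W_{\rm out}\hat X^{L-1}.$$

The first is the variant analyzed by He et al. The last is a colour image produced by a random final convolution. By homogeneity, the variance chosen for the weights does not affect any angle below.

## 3. Theories on Deep Random Convolution

**Notations.** Positive constants $c,C,L_0$, and those implied by $\asymp$, depend only on $d,r,\alpha$. The limit image of He et al. (their Theorem 5.1) is a multiple of
$$F_L=\sqrt{P^L|X|^2}.$$
For an image $f$ with $k$ channels and a nonzero scalar image $F$, let
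$$\sin\angle(f,F)=\min_{v\in\mathbb R^k}\|f-Fv\|/\|f\|,$$
with value $1$ if $f=0$. For $k=1$ this is the usual sine. For $k=3$ it measures the distance from $f$ to a tinted copy of $F$. We write $\Theta^{\rm mean},\Theta^{\rm norm},\Theta^{\rm rand}$ for the angles between the three outputs and $F_L$.

### 3.1 Convergence

**Theorem 3.1 (Convergence up to depth $N^3$).** For all $L,N\ge1$ and every input,
$$\mathbb E\sin^2\Theta^{\rm mean}+\mathbb E\sin^2\Theta^{\rm norm}\le C\,\frac{L^{1/3}}N .$$

All proofs are in the Appendix. The intuition is as follows. At depth $L$, neighbouring pixels differ in norm by a fraction of order $L^{-1/2}$. Forming patches converts this difference into an angle $\theta$ between feature vectors, and adds about $1/L$ to $\theta^2$. The rectifier removes about $\theta^3$, so the two effects balance at $\theta\approx L^{-1/3}$. Filters are shared, so the random gains of two pixels differ with variance only $\theta^2/N$ per layer. Over $L$ layers this adds up to $L^{1/3}/N$.

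### 3.2 Variance

Say that $X$ has *contrast at scale $\sqrt L$* if
$$\Big|\sum_t e^{it_1/\sqrt L}\,|X(t)|^2\Big|\ge\tfrac1{10}\|X\|^2 .$$
Every image of side at most $\sqrt L$ has this property.

**Theorem 3.2 (Exact variance).** Let $\Theta$ be $\Theta^{\rm mean}$ or $\Theta^{\rm norm}$.

(a) If $L_0\le L\le cN^3$ and $X$ has contrast at scale $\sqrt L$, then $\mathbb E\sin^2\Theta\asymp L^{1/3}/N$.

(b) For all $L,N\ge L_0$,
$$\sup_X\ \mathbb E\sin^2\Theta\asymp\min\Big\{1,\frac{L^{1/3}}N\Big\}.$$

In particular, the worst-case error tends to zero if and only if $N/L^{1/3}\to\infty$.

### 3.3 Random-CNN-random-DCN

**Theorem 3.3 (Random last layer).** For all $L,N\ge1$ and every input,
$$\mathbb E\sin^2\Theta^{\rm rand}\le C\Big(L^{-2/3}+\frac{L^{1/3}}N\Big).$$
Under the hypotheses of Theorem 3.2(a), the reverse inequality holds with $c$ in place of $C$. For all $L,N\ge L_0$, the supremum over $X$ has order $\min\{1,L^{-2/3}+L^{1/3}/N\}$.

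The fully random network thus reproduces $F_L$ for all inputs exactly when $1\ll L\ll N^3$. Its worst-case error is smallest at $L\asymp N$, where it has order $N^{-2/3}$.

Now take $M$ independent blocks of depths $L_1,\dots,L_M$. Between blocks $i$ and $i+1$, apply an operator $Q_i$ to each channel. It may be max, average or $l_2$-norm pooling on disjoint cubes of side two, or upsampling by a factor two through repetition or zero filling. Put $\mathcal B_kh=\sqrt{P^kh^2}$, and define the one-channel network
$$F=\mathcal B_{L_M}Q_{M-1}\cdots Q_1\mathcal B_{L_1}|X| .$$

**Theorem 3.4 (CNN-DCN).** Let $\alpha=0$. Each of the three outputs $f$ of the last block satisfies
$$\mathbb E\sin^2\angle(f,F)\le C^M\sum_{i=1}^M\Big(L_i^{-2/3}+\frac{L_i^{1/3}}N\Big).$$
If all pooling is $l_2$-norm pooling, the terms $L_i^{-2/3}$ can be dropped for $f^{\rm mean}$ and $f^{\rm norm}$.

### 3.4 Difference between the output and the input

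Measure the roughness of the input by $\mathcal R(X)=|A|^{-1}\sum_{a}\big\||X|(\cdot-a)-|X|\big\|^2/\|X\|^2$.

**Corollary 3.5.** The network of Definition 2.1 satisfies
$$\mathbb E\sin^2\angle(f^{\rm rand},|X|)\le C\Big(L\,\mathcal R(X)+L^{-2/3}+\frac{L^{1/3}}N\Big).$$

So a network with no trained or averaging layer reconstructs the intensity of a slowly varying image.

## 4. Discussion and Conclusions

Finite width affects the scale and the shape of the output at very different depths. The scale becomes random after about $N$ layers. Weight sharing and rectification make that randomness almost the same at all pixels, and the shape follows its limit for about $N^3$ layers. This gives a precise form to the observation of He et al. that depth costs little.

The results have some limitations. The weights are Gaussian and there are no biases. The lower bounds concern networks without pooling. Beyond depth $cN^3$ they are worst-case statements, and the input may have up to $N$ channels. With max pooling, Theorem 3.4 is informative only for deep blocks, so it gives no small numerical bound for the short blocks of VGG. We do not identify the law of the output at the critical depth $L\asymp N^3$.

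## Appendix A. Proofs of the Theories on Deep Random Convolution

Assume $\|X\|=1$, so that $\|F_l\|=1$, and put $\delta=L^{1/3}/N$. The upper bounds are trivial unless $\delta$ is small. Until the proof of Theorem 3.2(b), we assume that $\delta$ is below a small constant. The symbol $\varepsilon$ denotes any quantity bounded by $Ce^{-cN}$. Since $L\le N^3$, the product $L\varepsilon$ is again of this form. We write $\mathbb E_l$ for expectation given $W_1,\dots,W_l$.

For nonzero scalar images $F,F'$ we have
$$|\sin\angle(f,F)-\sin\angle(F',F)|\le2\sin\angle(f,F').\tag{1}$$
To see this, normalize $f$ and $F'$, and write $f=F'v+e$ with $\|e\|=s=\sin\angle(f,F')$ and $|v|=\sqrt{1-s^2}$. Projecting each channel orthogonally to $F$ bounds the left side by $s+s^2$.

We compare the network with its response to a constant image. Fix a unit vector $b_0$ in the input channel space, and put $Z_0=X$. Define recursively
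$$u_l=|A|^{-1/2}(b_{l-1})_{a\in A},\qquad G_l=\{N/2\le|\varphi(W_lu_l)|^2\le2N\},\qquad Y_l=\hat Z_{l-1},$$
$$b_l=\frac{\varphi(W_lu_l)}{|\varphi(W_lu_l)|},\qquad Z_l=\frac{\varphi(W_lY_l)}{|\varphi(W_lu_l)|}\qquad\text{on }G_l .$$
Off $G_l$, let $b_l$ be the first basis vector and let $Z_l=0$. Each $Z_l$ is zero or a positive multiple of $X^l$. Set
$$q_l=|Z_l|^2,\qquad\theta_l=\Big|\frac{Y_l}{|Y_l|}-u_l\Big|,\qquad\theta'_l=\Big|\frac{Z_l}{|Z_l|}-b_l\Big|,$$
$$D_l=\sum_t|Y_l|^2\theta_l^2,\qquad\bar D_l=\sum_tF_l|Y_l|\theta_l^2 .$$
The distances $\theta_l,\theta_l'$ are taken to be zero where the vector vanishes.

### A.1 Convergence

**Lemma A.1 (One layer).** Let $u,x$ be unit vectors, let $\theta=|x-u|$, and let $W$ be a standard Gaussian matrix with $N$ rows. Define $G$ and $b$ from $Wu$ as above. Put
$$z=1_G\frac{\varphi(Wx)}{|\varphi(Wu)|},\qquad\theta'=\Big|\frac z{|z|}-b\Big|,\qquad\Delta=\frac{|\varphi(Wx)|^2-|\varphi(Wu)|^2}N .$$
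There is $c_1>0$ such that:

(a) $1-\varepsilon\le\mathbb E|z|^s\le1+C\theta^2/N+\varepsilon$ for $s=1,2,3$.

(b) $\mathbb E|z|^s\theta'^2\le\theta^2-c_1\theta^3+C\theta^2/N$ for $s=1,3$, and $\mathbb E1_G|z-b|^2\le2\theta^2$.

(c) $\mathbb E\Delta^2\le C\theta^2/N$ and $\mathbb E(|z|^2-1-\Delta)^2\le C\theta^2/N^2+\varepsilon$.

*Proof.* Put $\xi=|\varphi(Wu)|^2/N$ and $\Gamma=|\varphi(Wx)-\varphi(Wu)|^2/N$. The variables $\xi,\Delta,\Gamma$ are averages of $N$ i.i.d. terms, with $\mathbb E\xi=1$ and $\mathbb E\Delta=0$. Since $\varphi$ is Lipschitz, the $L^4$ norms of $\xi-1$, $\Delta$ and $\Gamma-\mathbb E\Gamma$ are at most $CN^{-1/2}$ times $1$, $\theta$ and $\theta^2$ respectively. Bernstein's inequality gives $\mathbb P(G^c)\le\varepsilon$. On $G$ we have $|z|^2=1+\Delta/\xi$, and (c) follows.

Let $\tilde G$ be the intersection of $G$ with the same event for $x$. The pair $(Wu,Wx)$ is exchangeable, so
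$$\mathbb E1_{\tilde G}|z|^s=\tfrac12\mathbb E1_{\tilde G}\big(|z|^s+|z|^{-s}\big).$$
On $\tilde G$, the half sum lies between $1$ and $1+C\Delta^2$. The event $G\setminus\tilde G$ contributes at most $\varepsilon$ by Cauchy-Schwarz. This proves (a).

Let $\vartheta\ge\theta$ be the angle between $u$ and $x$. The arc-cosine formula of Cho and Saul (2009) gives
$$\mathbb E\Gamma=\theta^2-\frac{2(1-\alpha)^2}{\pi(1+\alpha^2)}(\sin\vartheta-\vartheta\cos\vartheta)\le\theta^2-c_1\theta^3 .$$
On $G$ we have $\Gamma/\xi=|z-b|^2=(|z|-1)^2+|z|\theta'^2$, which gives the second claim in (b). It also gives $|z|^s\theta'^2\le\Gamma\omega$, where $\omega=1_G/\xi$ for $s=1$ and $\omega=1_G(1/\xi+\Delta/\xi^2)$ for $s=3$. Expanding at $\xi=1$ shows that $\mathbb E\omega\le1+C/N$ and $\mathbb E(\omega-1)^2\le C/N$. Hence
$$\mathbb E\Gamma\omega=\mathbb E\Gamma\,\mathbb E\omega+\operatorname{Cov}(\Gamma,\omega)\le\mathbb E\Gamma+C\theta^2/N.\qquad\square$$

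The next lemma is the source of the scale $N^3$.

**Lemma A.2 (A subsolution of the heat equation).** There is $\gamma>0$ such that $H_l=|Z_l|^3(1+\gamma\theta_l'^2)$ satisfies, at every pixel,
$$\mathbb E_{l-1}H_l+c|Y_l|^3\theta_l^3\le(1+CN^{-3})\,PH_{l-1}.$$

*Proof.* Fix $t$. The case $Y_l(t)=0$ is trivial, so by homogeneity assume $|Y_l(t)|=1$. Write $\theta=\theta_l(t)$, $\rho_a=|Z_{l-1}(t-a)|$ and $\theta'_a=\theta'_{l-1}(t-a)$. Let $\operatorname{av}$ denote the average over $a\in A$, and put $j^2=\operatorname{av}(\rho_a-1)^2$. Then
$$\operatorname{av}\rho_a^2=1,\qquad\theta^2=\operatorname{av}|Z_{l-1}(t-a)-b_{l-1}|^2=j^2+\operatorname{av}\rho_a\theta_a'^2 .$$
The identity $\rho^3-1-\frac32(\rho^2-1)=(\rho-1)^2(\rho+\frac12)$ gives $\operatorname{av}\rho_a^3\ge1+j^2/2$. Also $\rho_a^2\ge1-2|A|^{1/2}j$ and $\theta\le2$, so
$$\operatorname{av}\rho_a^3\theta_a'^2\ge\theta^2-j^2-2|A|^{1/2}j\theta^2\ge\theta^2-\frac{c_1}2\theta^3-\Big(1+\frac{4|A|}{c_1}\Big)j^2 .$$
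With $\gamma=(2+8|A|/c_1)^{-1}$ we obtain
$$PH_{l-1}(t)\ge1+\gamma\theta^2-\gamma c_1\theta^3/2.$$
On the other hand, Lemma A.1 gives
$$\mathbb E_{l-1}H_l(t)\le1+\gamma\theta^2-\gamma c_1\theta^3+C\theta^2/N+\varepsilon .$$
Young's inequality bounds $C\theta^2/N+\varepsilon$ by $\gamma c_1\theta^3/4+C'N^{-3}$. Since $PH_{l-1}(t)\ge\operatorname{av}\rho_a^3\ge1$, the claim follows. $\square$

**Lemma A.3.** We have $\sum_{l\le L}\mathbb ED_l\le CL^{1/3}$. For $1\le l\le L$,
$$\big|\mathbb E\|Z_l\|^2-1\big|+\mathbb E\big\||Y_l|-F_l\big\|^2+\mathbb E\big\||Z_l|-F_l\big\|^2\le C\delta .$$

*Proof.* **Step 1: one range of depths.** Let $m=4^k<L$ and $n=4m$. Define the scalar images
$$J=P^{3m}(q_m^{3/2}),\qquad U_l=P^{n-l}q_l,\qquad T_l=P^{n-l}(|Y_l|^2\theta_l^2).$$
Apply $P^{n-l}\mathbb E_m$ to Lemma A.2 and iterate, using $n\le N^3$. With Jensen's inequality this gives, pointwise,
$$\max_{m\le l\le n}\mathbb E_mU_l^{3/2}\le CJ,\qquad\sum_{m<l\le n}\mathbb E_mT_l^{3/2}\le CJ.\tag{2}$$
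Since $D_l=\sum_tT_l(t)$, Hölder's inequality yields
$$\sum_{m<l\le n}\mathbb E_mD_l\le Cm^{1/3}\sum_tJ(t)^{2/3}.\tag{3}$$

We have $U_{l-1}=P^{n-l}|Y_l|^2$. Therefore $U_l(t)/U_{l-1}(t)$ is a weighted average of variables of the form $|z|^2$ in Lemma A.1, with weights determined by $W_1,\dots,W_{l-1}$. Jensen's inequality and part (a) with $s=3$ give
$$\mathbb E_{l-1}U_l^{3/2}\le(1+\varepsilon)U_{l-1}^{3/2}+CN^{-1}U_{l-1}^{1/2}T_l .$$
By (2) and Hölder's inequality, $\sum_l\mathbb E_mU_{l-1}^{1/2}T_l\le Cm^{1/3}J$. Hence
$$\mathbb E_mq_n^{3/2}\le(P^{3m}q_m)^{3/2}+C\delta J.\tag{4}$$

**Step 2: iteration over scales.** Let $\mathcal C_k$ be the partition of $\mathbb Z^d$ into dyadic cubes of side $2^k$. The kernel of $P^{3m}$ is at most $Cm^{-d/2}e^{-c|t|^2/m}$, by the standard Gaussian bound (Hebisch and Saloff-Coste, 1993). So for $q\ge0$, $s\in\{1,3/2\}$ and $S\in\mathcal C_{k+1}$,
$$\sup_S(P^{3m}q^s)^{1/s}\le C\sum_{S'\in\mathcal C_k}e^{-c\operatorname{dist}(S,S')^2/m}(\operatorname{av}_{S'}q^s)^{1/s},$$
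where we used the subadditivity of $x^{1/s}$. Summing over $S$ gives
$$\sum_{S\in\mathcal C_{k+1}}|S|\sup_S(P^{3m}q^s)^{1/s}\le C\sum_{S'\in\mathcal C_k}|S'|(\operatorname{av}_{S'}q^s)^{1/s}.\tag{5}$$
Put
$$\mu_k=\mathbb E\|Z_{4^k}\|^2,\qquad\nu_k=\mathbb E\sum_{S\in\mathcal C_k}|S|\big(\operatorname{av}_Sq_{4^k}^{3/2}\big)^{2/3}.$$
Then (3), (4), (5) and the concavity of $x^{2/3}$ imply
$$\sum_{4^k<l\le4^{k+1}}\mathbb ED_l\le C4^{k/3}\nu_k,\qquad\nu_{k+1}\le C\mu_k+C\delta^{2/3}\nu_k .$$
Lemma A.1(a) gives, for $l\le4L$,
$$1-\varepsilon\le\mathbb E\|Z_l\|^2\le(1+\varepsilon)\Big(1+\frac CN\sum_{i\le l}\mathbb ED_i\Big).$$
Moreover $D_1\le4$ and $\nu_0=\mu_0$. For small $\delta$, induction now shows that $\mu_k\le2$ and $\nu_k\le C'$ as long as $4^k<4L$. This proves the bounds on $\sum\mathbb ED_l$ and $\mathbb E\|Z_l\|^2$.

**Step 3: the profile.** Cauchy-Schwarz gives $|Y_l|F_l\ge P(|Z_{l-1}|F_{l-1})$. Lemma A.1(a) gives $\mathbb E_{l-1}|Z_l|\ge(1-\varepsilon)|Y_l|$. Hence both $\mathbb E\langle|Y_l|,F_l\rangle$ and $\mathbb E\langle|Z_l|,F_l\rangle$ are at least $1-\varepsilon$. Expand the two squares and use $\|Y_l\|=\|Z_{l-1}\|$. $\square$

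**Proof of Theorem 3.1.** We have $\sin\Theta^{\rm norm}\le\||Z_L|-F_L\|$, also when $Z_L=0$. Let $k_1>0$ be the mean of $\varphi$ under the standard Gaussian law, and let $w_j$ be the rows of $W_L$. The image $h=(k_1N)^{-1}\sum_j\varphi(w_j\cdot Y_L)$ is a multiple of $f^{\rm mean}$, so $\sin\Theta^{\rm mean}\le\|h-F_L\|$. Independence of the rows gives $\mathbb E_{L-1}\|h-|Y_L|\|^2\le C\|Y_L\|^2/N$. Now apply Lemma A.3. $\square$

### A.2 The random last layer, pooling, and the input

**Lemma A.4.** For $n\ge1$ and $a\in A$,
$$\|F_{n-1}(\cdot-a)-F_n\|\le Cn^{-1/2},\qquad\|F_{n-1}-PF_n\|\le C/n .$$

*Proof.* We use the classical representation of a score as a conditional expectation. Let $T_n=T_0+a_1+\dots+a_n$, with independent terms, where $T_0$ has law $F_0^2$ and each $a_i$ is uniform on $A$. Then $T_n$ has law $F_n^2$. On the support of $F_n$ put $\rho_a(t)=F_{n-1}(t-a)/F_n(t)$. Exchangeability gives
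$$\rho_a(t)^2-1=\mathbb E\Big[\frac1n\sum_i\big(|A|1_{a_i=a}-1\big)\,\Big|\,T_n=t\Big].$$
Since $|\rho_a-1|\le|\rho_a^2-1|$, Jensen's inequality yields $\sum_tF_n^2(\rho_a-1)^4\le C/n^2$. This implies the first bound. It also gives $\|F_n-PF_{n-1}\|\le C/n$, because $F_n-PF_{n-1}=\frac12F_n\operatorname{av}(\rho_a-1)^2$.

For $n\ge2$, the quantity $F_{n-2}(t)^2/F_n(t)^2-1$ is similarly the conditional mean of the average of $|A|1_{a_i+a_j=0}-1$ over $i<j$. These $\binom n2$ variables are centered and pairwise uncorrelated. Hence $\|F_{n-2}-F_n\|\le C/n$. Apply the last two bounds at $n+1$ and add them. $\square$

Let $I=\{l:L/2<l\le L\}$.

**Lemma A.5.** We have $\sum_{l\in I}\mathbb E\bar D_l\le CL^{1/3}$. For $1\le l\le L$,
$$\mathbb E\|Y_l-F_lu_l\|^2+\mathbb E\|Z_l-F_lb_l\|^2\le C(l^{-2/3}+\delta).$$

*Proof.* Put $y_l=1-\mathbb E\sum_tF_l\langle Y_l,u_l\rangle$ and $y_l'=1-\mathbb E\sum_tF_l\langle Z_l,b_l\rangle$. Both lie in $[-3,3]$. Since $\langle Y_{l+1},u_{l+1}\rangle=P\langle Z_l,b_l\rangle$ and $P$ is symmetric, Lemma A.4 gives $y_{l+1}\le y_l'+C/l$.

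In Lemma A.1 we have $\langle z,b\rangle=|z|-|z|\theta'^2/2$. By Young's inequality,
$$\mathbb E\langle z,b\rangle\ge\langle x,u\rangle+c\theta^3-CN^{-3}.$$
Sum this with weights $F_l|Y_l|$, whose expected total is at most $2$. Hölder's inequality gives
$$y_l'\le y_l-c(\mathbb E\bar D_l)^{3/2}+C/L .$$
Telescoping yields $\sum_{l\in I}(\mathbb E\bar D_l)^{3/2}\le C$, which implies the first claim.

Step 3 of Lemma A.3 shows that $\mathbb E\bar D_l\ge2y_l-\varepsilon$. Therefore
$$y_{l+1}\le y_l-c(y_l)_+^{3/2}+C/l.$$
Decrease $c$ so that $y-cy_+^{3/2}$ is increasing for $y\le6$. Choose $K\ge3$ with $cK^{3/2}\ge C+K$. We show by induction that $y_l\le Kl^{-2/3}$. The step is trivial if $K(l+1)^{-2/3}\ge3$. Otherwise $Kl^{-2/3}\le6$, and
$$y_{l+1}\le Kl^{-2/3}-K/l\le K(l+1)^{-2/3}.$$
Finally $\mathbb E\|Y_l-F_lu_l\|^2=\mathbb E\|Y_l\|^2-1+2y_l$, and likewise for $Z_l$ with $y'_l$. $\square$

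**Upper bound in Theorem 3.3.** Write $W=W_{\rm out}$ and $E=Y_L-F_Lu_L$. Then
$$\sin\Theta^{\rm rand}\le2\|WE\|/|Wu_L|.$$
Indeed, this is trivial if the right side is at least one, and otherwise $\|WY_L\|\ge|Wu_L|/2$. Let $E^\perp$ be the part of $E$ orthogonal to $u_L$. We have $\|WE\|\le|Wu_L|\|E\|+\|WE^\perp\|$. Given the hidden layers, $WE^\perp$ is independent of $Wu_L$, and $\mathbb E|Wu_L|^{-2}=1$ because $W$ has three rows. So $\mathbb E\sin^2\Theta^{\rm rand}\le C\,\mathbb E\|E\|^2$, and Lemma A.5 applies. $\square$

**Proof of Theorem 3.4.** Each of the maps $\mathcal B_k,Q_i$ is positively homogeneous and $C$-Lipschitz in $l_2$. Each multiplies the norm of a nonnegative image by at least $c$. Consequently each increases the sine between two nonzero nonnegative images by at most a constant factor.

Let $h_i$ be the image of pixel norms entering block $i$. If $h_i\neq0$, put $e_i=\sin\angle(h_{i+1},Q_i\mathcal B_{L_i}h_i)$ for $i<M$, and $e_M=\sin\angle(f,\mathcal B_{L_M}h_M)$. If $h_i=0$, put $e_i=0$. By (1),
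$$\sin\angle(f,F)\le C^M\sum_ie_i.$$
This also holds if some $h_i$ vanishes, since then an earlier $e_j$ equals one.

Condition on the input of block $i<M$, and use the notation of this Appendix within that block. For $\alpha=0$ the vector $b_L$ has nonnegative entries, so $Q_i(F_Lb_L)=(Q_iF_L)b_L$. Hence
$$\big\||Q_iZ_L|-Q_iF_L\big\|\le C\|Z_L-F_Lb_L\|,$$
and Lemma A.5 bounds $\mathbb Ee_i^2$. For $l_2$-norm pooling and upsampling we have $|Q_iZ_L|=Q_i|Z_L|$, so Lemma A.3 suffices. The upper bounds already proved control $e_M$. $\square$

**Proof of Corollary 3.5.** Let $T$ be a sum of $L$ independent uniform elements of $A$. The reverse triangle inequality gives $(F_L(t)-F_0(t))^2\le\mathbb E(F_0(t-T)-F_0(t))^2$. Since $1-x^L\le L(1-x)$ on the spectrum of $P$,
$$\|F_L-F_0\|^2\le2\langle F_0,(1-P^L)F_0\rangle\le L\,\mathcal R(X).$$
Combine this with (1) and the upper bound in Theorem 3.3. $\square$

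### A.3 Variance

Put $\tau=L^{-1/3}$, so that $N\tau=1/\delta$. Assume that $L$ is large and that $X$ has contrast at scale $\sqrt L$. Choose $\beta$ so that
$$\sum_t\sin(t_1/\sqrt L+\beta)F_0^2=0,\qquad\sum_t\cos(t_1/\sqrt L+\beta)F_0^2\ge\tfrac1{10}.$$
Let $\lambda=\operatorname{av}_{a\in A}\cos(a_1/\sqrt L)$, so that $\lambda^L\ge c$. We use two families of test functions:
$$\text{Case 1: }\ \chi_l(t)=\lambda^{L-l}\sin(t_1/\sqrt L+\beta),\qquad\text{Case 2: }\ \chi_l=1 .$$
In both cases $|\chi_l|\le1$ and $P\chi_l=\chi_{l-1}$. Let $Y_l^\perp$ and $Z_l^\perp$ be the components orthogonal to $u_l$ and $b_l$. Put
$$\psi_l=\chi_lF_l,\qquad V_l=\sum_t\psi_lY_l^\perp,\qquad V_l'=\sum_t\psi_lZ_l^\perp .$$
We have $|V_l|^2\le D_l$, and Lemma A.1(b) gives $\mathbb E\|Z_l^\perp\|^2\le2\mathbb ED_l$. The *frequency* of a family of events indexed by $I$ is the average of their probabilities.

**Lemma A.6.** There is $\eta>0$ such that, in both cases, $|V_l|\ge\eta\tau$ has frequency at least $0.7$ when $L$ is large and $\delta$ is small.

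*Proof.* **Step 1: forming patches.** For $l\in I$ and $a\in A$, Lemma A.4 gives $\|\psi_l(\cdot+a)-\psi_{l-1}\|\le CL^{-1/2}$. Let $\sigma_l^2$ be the variance over $a\in A$ of
$$s_a=\sum_t\psi_l(t+a)\langle Z_{l-1}(t),b_{l-1}\rangle .$$
The definition of $Y_l$ gives $|V_l|^2=x^2+\sigma_l^2$, where $x^2=\operatorname{av}_a|\sum_t\psi_l(t+a)Z_{l-1}^\perp(t)|^2$. Therefore, with $0/0=0$,
$$|V_l|\ge|V_{l-1}'|-CL^{-1/2}\|Z_{l-1}^\perp\|+\frac{\sigma_l^2}{2|V_l|}.\tag{6}$$

Consider Case 1, and let $e$ be the first coordinate vector. By Lemma A.4,
$$\begin{aligned}\langle\psi_l(\cdot+e)-\psi_l(\cdot-e),F_l\rangle&=\sum_t\big(\chi_l(t+e)-\chi_l(t)\big)F_l(t)F_l(t+e)\\&=L^{-1/2}\lambda^{L}\sum_t\cos(t_1/\sqrt L+\beta)F_0^2+O(1/L)\ge cL^{-1/2}.\end{aligned}$$
This differs from $s_e-s_{-e}$ by at most $CL^{-1/2}\|Z_{l-1}-F_{l-1}b_{l-1}\|+C/L$. So for a small constant $c_2$,
$$\sigma_l^2\ge c\tau^3\quad\text{on }\ \Omega_l=\{\|Z_{l-1}-F_{l-1}b_{l-1}\|\le c_2\}\qquad\text{(Case 1)}.\tag{7}$$
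Lemma A.5 gives $\mathbb P(\Omega_l)\ge0.99$.

**Step 2: the activation.** Condition on $W_1,\dots,W_{l-1}$ and drop the index $l$. Write $V=|V|v$ with a unit vector $v\perp u$. The Gaussian vectors $g=Wu$ and $h=Wv$ are independent. For the rows $w_j$ of $W$, put
$$\ell_j=\varphi'(g_j)h_j,\qquad R_j=\sum_t\psi(t)\big[\varphi(w_j\cdot Y(t))-\varphi'(g_j)\,w_j\cdot Y(t)\big].$$
Let $\Pi$ be the projection orthogonal to $b_l$. Since $\varphi'(x)x=\varphi(x)$, on $G_l$ we have
$$V'=p+p',\qquad p=|V|\frac{\Pi\ell}{|\varphi(g)|},\qquad p'=\frac{\Pi R}{|\varphi(g)|}.$$

The bracket in $R_j$ equals $\kappa(1-\alpha)|w_j\cdot Y(t)|$ when $w_j\cdot Y(t)$ and $g_j$ have opposite signs, and vanishes otherwise. Use polar coordinates in a plane containing $u$ and $Y(t)$. The signs differ on a set of directions of probability at most $C\theta(t)$. On that set, $|w_j\cdot Y(t)|$ is at most $|Y(t)|\theta(t)$ times the radius. Hence
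$$\Xi=\frac1N\sum_j|R_j|(|g_j|+|h_j|)\quad\text{satisfies}\quad\mathbb E_{l-1}\Xi\le C\bar D_l .$$

Let $G'=G_l\cap\{|\Pi\ell|^2\ge N/4,\ |\ell|^2\le2N\}$. We have $\mathbb E\ell_j^2=1$. Given $g$, the variable $\langle\ell,b_l\rangle$ is Gaussian with variance at most $2$. Thus $G'$ fails with probability at most $\varepsilon$. Moreover, $|\Pi\ell|^2/N$ and $|\varphi(g)|^2/N$ both have mean $1+O(1/N)$ and variance $O(1/N)$. A second-order expansion gives
$$\mathbb E_{l-1}1_{G'}|p|\ge(1-C/N)|V|.$$

On $G'$ we have $|p|\le2|V|$. Also $\Pi\ell$ differs from $\ell$ by $\varphi(g)$ times a scalar of modulus at most $2$, so $|\langle p',\Pi\ell\rangle|/|\Pi\ell|\le C\Xi$. The inequality $\sqrt{x+y}\ge\sqrt x-|y|/\sqrt x$ then gives $|V'|\ge\sqrt{|p|^2+|p'|^2}-C\Xi$. We conclude that
$$\mathbb E_{l-1}|V_l'|\ge(1-C/N)|V_l|-C\bar D_l+\mathbb E_{l-1}\Upsilon_l,\tag{8}$$
where
$$\Upsilon_l=1_{G'}\Big(\sqrt{4|V_l|^2+|p'|^2}-2|V_l|\Big)\ge0 .$$

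**Step 3: summing, and Case 1.** Add (6) and (8) over $l\in I$. Use $\mathbb E|V_L'|\le2$, Lemmas A.3 and A.5, and $L^{-1/2}+N^{-1}\le2\tau$. The result is
$$\frac1{|I|}\sum_{l\in I}\mathbb E\Big[\frac{\sigma_l^2}{2|V_l|}+\Upsilon_l\Big]\le C\tau^2.\tag{9}$$
In Case 1, (7) and (9) show that $\Omega_l\cap\{|V_l|<\eta_1\tau\}$ has frequency at most $C\eta_1$. Fix $\eta_1>0$ so small that the Case 1 vector, now denoted $V_l^{(1)}$, satisfies $|V_l^{(1)}|\ge\eta_1\tau$ with frequency at least $0.9$.

**Step 4: Case 2.** For any fixed $c_3>0$, the events
$$\Omega_l'=\{|V_l^{(1)}|\ge\eta_1\tau,\ \|Y_l\|\le2,\ \bar D_l\le c_3\}$$
have frequency at least $0.8$ when $L$ is large and $\delta$ is small. Condition on a past in $\Omega_l'$, and write $w_j=g_ju+w_j^\perp$. With $x_-=\max(-x,0)$,
$$\frac{R_j}{\kappa(1-\alpha)}\ge\sum_tF_l(t)\big(\operatorname{sgn}(g_j)\,w_j^\perp\cdot Y^\perp(t)\big)_--2|g_j| .$$
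The values of this sum at $w_j^\perp$ and at $-w_j^\perp$ add up to at least $|w_j^\perp\cdot V_l^{(1)}|$. By symmetry, given $g_j$, the sum is at least $\eta_1\tau/2$ with probability at least $0.15$. So each row independently has probability at least $c\tau$ of satisfying
$$|g_j|\le\eta_1\tau/8,\qquad R_j\ge\kappa(1-\alpha)\eta_1\tau/4 .$$
Since $N\tau$ is large, at least $cN\tau$ rows satisfy this with probability at least $0.9$.

On $G'$ we have $\Pi R=R-k\varphi(g)$ with $|k|\le C\Xi$. If $c_3$ is small, then $C\Xi\le1-\alpha$ with probability at least $0.9$. In that event, the rows just counted have $(\Pi R)_j\ge\kappa(1-\alpha)\eta_1\tau/8$. Thus, with conditional probability at least $1/2$, the event $G'$ holds and $|p'|^2\ge c\tau^3$.

If in addition $|V_l|<\eta\tau$, it follows that
$$\mathbb E_{l-1}\Upsilon_l\ge\frac{c\tau^3}{\eta\tau+\tau^{3/2}}.$$
By (9), the frequency of $\Omega_l'\cap\{|V_l|<\eta\tau\}$ is at most $C(\eta+\tau^{1/2})$. This is below $0.1$ for a small $\eta\le\eta_1$ and large $L$. $\square$

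**Lemma A.7.** In both cases, $S_l=\sum_t\chi_lq_l$ satisfies $\mathbb E|S_L-S_0|\ge c\sqrt\delta$.

*Proof.* Since $P\chi_l=\chi_{l-1}$,
$$S_l-S_{l-1}=\sum_t\chi_l|Y_l|^2\big(|z_t|^2-1\big),$$
where $z_t$ is the vector of Lemma A.1 for $x=Y_l(t)/|Y_l(t)|$. By Lemmas A.1(a) and A.3,
$$\sum_{l\le L}\mathbb E\big|\mathbb E_{l-1}S_l-S_{l-1}\big|\le C\delta.\tag{10}$$
Let $\zeta_l=S_l-\mathbb E_{l-1}S_l$. By Lemmas A.3 and A.6, for a large constant $C_1$ the following hold together with frequency at least $1/2$:
$$|V_l|\ge\eta\tau,\qquad D_l\le C_1\tau^2,\qquad\big\||Y_l|-F_l\big\|\le\frac\eta{2\sqrt{C_1}}\le1 .$$
Condition on such a past. Lemma A.1(c) and Cauchy-Schwarz give $\mathbb E_{l-1}\zeta_l^2\le C\tau^2/N$.

Put $v=V_l/|V_l|$, and test $\zeta_l$ against the standard Gaussian $\Gamma=N^{-1/2}\sum_jw_j\cdot v$. Since $v\perp u_l$, the variable $\Delta$ of Lemma A.1 satisfies $\mathbb E\Delta\Gamma=k_3N^{-1/2}\langle x,v\rangle$. Here $k_3=\mathbb E[g\varphi(g)^2]>0$ for a standard Gaussian $g$. Lemma A.1(c) gives
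$$\mathbb E_{l-1}\zeta_l\Gamma=\frac{k_3}{\sqrt N}\sum_t\chi_l|Y_l|\langle Y_l^\perp,v\rangle+O(\tau/N+\varepsilon).$$
The sum is at least $|V_l|-\||Y_l|-F_l\|\sqrt{D_l}\ge\eta\tau/2$. Hence $\mathbb E_{l-1}\zeta_l\Gamma\ge c\tau/\sqrt N$. For every $y>0$, Hölder's inequality gives
$$\mathbb E_{l-1}\zeta_l\Gamma\le y+C(\mathbb E_{l-1}\zeta_l^2)^{1/2}\,\mathbb P_{l-1}(|\zeta_l|>y)^{1/4}.$$
So $|\zeta_l|\ge c\tau/\sqrt N$ with conditional probability at least $c$.

The number of such indices $l$ has mean at least $cL$ and is at most $L$. Therefore, with probability at least $c$,
$$\sum_l\zeta_l^2\ge cL\tau^2/N=c\delta .$$
The weak-type inequality of Burkholder (1973, Theorem 3.1) states that a finite sequence of martingale differences satisfies $y\,\mathbb P(\sum\zeta_l^2>y^2)\le3\,\mathbb E|\sum\zeta_l|$. Thus $\mathbb E|\sum\zeta_l|\ge c\sqrt\delta$, which dominates (10) for small $\delta$. $\square$

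**Comparison of the outputs.** Apply the upper bounds to the last $k$ layers, conditionally on $X^{L-k}$, and use (1) with $F'=\mathcal B_k|X^{L-k}|$. If $X^{L-k}=0$, all three sines equal one. Taking $k=1$ and $k=N$ gives, with no restriction on $\delta$,
$$\mathbb E(\sin\Theta^{\rm mean}-\sin\Theta^{\rm norm})^2\le C/N,\tag{11}$$
$$\mathbb E(\sin\Theta^{\rm rand}-\sin\Theta^{\rm norm})^2\le CN^{-2/3}\qquad(L\ge N).\tag{12}$$

**Proof of Theorem 3.2(a).** Use Case 1, where $\sum_t\chi_LF_L^2=S_0=0$. If $Z_L\ne0$, put $\tilde F=|Z_L|/\|Z_L\|$. Then
$$|S_L|=\|Z_L\|^2\Big|\sum_t\chi_L(\tilde F^2-F_L^2)\Big|\le2\|Z_L\|^2\|\tilde F-F_L\|\le3\|Z_L\|^2\sin\Theta^{\rm norm}.$$
We always have $|S_L|\le\|Z_L\|^2$, and Lemma A.3 gives
$$\mathbb E\|Z_L\|^21_{\|Z_L\|>2}\le4\,\mathbb E(\|Z_L\|-1)^2\le C\delta.\tag{13}$$
So Lemma A.7 yields $c\sqrt\delta\le12\,\mathbb E\sin\Theta^{\rm norm}+C\delta$. For small $\delta$ this proves $\mathbb E\sin^2\Theta^{\rm norm}\ge c\delta$. Since $1/N=\tau\delta$, inequality (11) transfers the bound to $\Theta^{\rm mean}$ for large $L$. $\square$

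**Proof of Theorem 3.2(b).** Let $m=\lfloor c_*N^3\rfloor$ for a small constant $c_*$, and put $\delta_*=m^{1/3}/N$. For $L\le m$, apply part (a) to an image with one nonzero pixel. Now let $L>m$ be arbitrary, and put $e=\sup_X\mathbb E\sin\Theta^{\rm norm}$ at depth $L$. By (11), it suffices to show $e\ge c$ for large $N$. We may assume $e\le1/4$.

Let $B^l$ be the feature vector produced at layer $l$ by the constant image $b_0$. For $i<j$ put
$$\rho_{i,j}=\frac{\|X^j\|^2/|B^j|^2}{\|X^i\|^2/|B^i|^2},$$
with $\rho_{i,j}=0$ if $X^j$ or $B^j$ vanishes. We claim that for every $X$ and $b_0$,
$$\mathbb E\min\{1,|\rho_{0,L}-1|\}\le Ce.\tag{14}$$

To prove this, add to $X$ a second image of norm one, equal to a positive multiple of $b_0$ on a cube of side $n$. Place the cube so far away that the two parts do not meet within $L$ layers. The limit image has equal norms on the two parts. The output has norms $\|X^L\|$ and $\beta_n$, where $\beta_n\to|B^L|$ as $n\to\infty$. By Cauchy-Schwarz, the sine for this input is at least
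$$\frac{\big|\|X^L\|-\beta_n\big|}{\sqrt{2(\|X^L\|^2+\beta_n^2)}},$$
and it equals one if both norms vanish. Fatou's lemma gives (14).

Now let $X$ have one nonzero pixel. Apply (14) once from layer $0$, and once conditionally from layer $m$. Outside an event of probability $C\sqrt e$, both $\rho_{0,L}$ and $\rho_{m,m+L}$ are within $\sqrt e$ of one. In that case
$$\rho_{0,m}\,\rho_{m,m+L}=\rho_{0,L}\,\rho_{L,L+m}.$$
Thus a small $e$ forces layers $L+1,\dots,L+m$ to repeat the fluctuation of layers $1,\dots,m$. Precisely, with $\Lambda(\rho)=\min(\rho,4)-1$,
$$\mathbb E\big|\Lambda(\rho_{0,m})-\Lambda(\rho_{L,L+m})\big|\le C\sqrt e.\tag{15}$$

Except with probability $\varepsilon$, we have $\rho_{0,m}=\|Z_m\|^2$. Case 2 of Lemma A.7 and (13), both at depth $m$, give
$$\mathbb E|\Lambda(\rho_{0,m})|\ge c\sqrt{\delta_*}-C\delta_*.$$
Lemma A.3 and (13), applied to the $m$ layers after layer $L$, give $|\mathbb E_L\Lambda(\rho_{L,L+m})|\le C\delta_*$ whenever $X^L$ and $B^L$ are nonzero. By (14), this condition fails with probability at most $Ce$.

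The sign of $\Lambda(\rho_{0,m})$ is determined by the first $L$ layers. Multiply the difference in (15) by this sign and take expectations. We obtain
$$c\sqrt{\delta_*}-C\delta_*\le C\sqrt e .$$
For small $c_*$ and large $N$, the left side is bounded below by a positive constant. $\square$

**Lower bounds in Theorem 3.3.** Let $K$ be a large constant. If $L\ge KN$, then $L^{-2/3}\le\delta$ and $N^{-2/3}\le K^{-1/3}\delta$. Both lower bounds then follow from Theorem 3.2 and (12).

Suppose that $L\le KN$ and that $X$ has contrast at scale $\sqrt L$. Then $\delta\le K\tau^2$, and it suffices to show $\mathbb E\sin^2\Theta^{\rm rand}\ge c\tau^2$. Use Case 1 and put $v_l=\mathbb E|V_l|$. Both $\bar D_l$ and $|V_l|^2$ are at most $\|Y_l-F_lu_l\|^2$. Lemma A.5 therefore bounds the means of $\bar D_l$, $|V_l|^2$ and $\|Z_l^\perp\|^2$ by $C\tau^2$ for each $l\in I$.

Cauchy-Schwarz gives $\mathbb E[1_{\Omega_l}/|V_l|]\ge\mathbb P(\Omega_l)^2/v_l$. So (6), (7) and (8) imply
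$$v_l\ge v_{l-1}-C\tau^2+c\tau^3/v_l\qquad(l-1,\,l\in I).$$
For a small constant $\eta'$, the inequality $v_l\le\eta'\tau$ thus forces $v_{l-1}\le v_l-\tau^2$. If $v_L\le\eta'\tau$, iterating backwards makes $v_l$ negative within $\eta'/\tau+1<|I|-1$ steps. Hence $v_L>\eta'\tau$.

Finally, $\psi_L$ is orthogonal to $F_L$ and has norm at most one. Therefore
$$\Big|W_{\rm out}\sum_t\psi_LY_L\Big|\le\sin\Theta^{\rm rand}\,\|W_{\rm out}Y_L\|.$$
The left side has mean at least $v_L$, and $\mathbb E\|W_{\rm out}Y_L\|^2\le6$. Cauchy-Schwarz gives $\mathbb E\sin^2\Theta^{\rm rand}\ge v_L^2/6\ge c\tau^2$. $\square$
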